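\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\def\K{\mathcal{K}}
\def\C{\mathcal{C}}
\def\X{\mathcal{X}}

\title{\bf How often must quality of life be measured?\\ Minimax assessment designs for quality-adjusted lifetimes and treatment length strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quality-adjusted lifetime is the integral of a patient's quality of life, but clinical studies record quality of life only at visits. Nonparametric methods for its distribution, including those that construct optimal treatment length strategies, treat the whole trajectory as known. We drop this assumption and determine what can be learned from $n$ patients with $m$ assessments each on average, over all randomized and adaptive schedules that run forward in time. For a general utility of quality-adjusted lifetime, we find up to constants the minimax error of evaluating strategies and the minimax regret of choosing one. Root-$n$ accuracy with bounded $m$ is possible exactly when the utility lies in a certain Besov space. Two assessments per patient on average suffice for the restricted mean, although it is not identified if the number per patient is bounded. For trajectories of bounded variation, the survival probability requires $m$ of order $\log^2 n$, against nearly $n^{1/2}$ if everyone is assessed equally often. In the illness--death model we obtain the exact efficiency bound, which is attained by drawing each patient's visit spacing from a uniform distribution.
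\end{abstract}

\section{Introduction}
\subsection{Motivation}

A treatment that lengthens life can also make it worse. Quality-adjusted lifetime, the area under a patient's quality-of-life curve, puts both effects on one scale. Sun, Ertefaie, Duttweiler and Johnson (2024) use it to decide when patients with amyotrophic lateral sclerosis should receive a feeding tube. They estimate its survival function and restricted mean under each treatment length strategy, and then maximize over strategies.

The curve itself is never seen. Quality of life is recorded when a patient attends a visit or completes a questionnaire, and every assessment is a burden. Sun et al.\ fill the gaps by assuming that quality is constant between visits. Without such an assumption, neither of their estimands is identified from a fixed number of visits (Theorem~\ref{t:cap}). We therefore ask how many assessments this endpoint really requires, and how they should be scheduled.

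\subsection{Quality-Adjusted Lifetime under Incomplete Observation}

Gelber et al.\ (1989) showed that censoring becomes informative on the quality-adjusted scale. Zhao and Tsiatis (1997) corrected for this by inverse weighting, van der Laan and Hubbard (1999) obtained locally efficient estimators, and Sun et al.\ (2024) added time-varying treatment. In these papers the health history is known up to censoring. For periodic observations, Chen and Sen (2001) estimate the mean under a Markov model. Moon et al.\ (2019) derive minimum-cost designs for estimating a marker effect in an intermittently observed illness--death process. Information bounds for interval censoring, such as those of Geskus and Groeneboom (1999), take the inspection process as given.

The closest mathematical work concerns multilevel Monte Carlo (Giles, 2008), and our general upper bound is built from its tools. These are randomized levels (Rhee and Glynn, 2015), antithetic differences (Bujok et al., 2015) and smoothing of the integrand (Giles et al., 2015). In that literature, cost $\epsilon^{-2}$ for accuracy $\epsilon$ is known for piecewise linear functions of a conditional mean, and cost $\epsilon^{-2}\log^2\epsilon$ is the familiar upper bound in the borderline case. Lower bounds are available for the worst Lipschitz functional (Creutzig et al., 2009) and for several particular functionals of a population of Gaussian means (Wang et al., 2022). A simulation can return to a unit found to be near a threshold, which yields large savings (Elfverson et al., 2016; Giles and Haji-Ali, 2019). A clinical study cannot return to a patient's past. We know of no minimax theory under this constraint.

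\subsection{Our contribution}

We optimize jointly over the schedule and the estimator, with no Markov or parametric model for health. There are four results. First, we determine the minimax error and regret for each utility function separately, in terms of one explicit approximation functional (Theorem~\ref{t:main}). The main step is an inequality limiting the information that any prospective schedule can collect at each frequency. Second, in the illness--death model we find the efficiency bound with its constant, together with a design attaining it (Theorem~\ref{t:exact}). The best standard error for the survival probability is of order $(\log n)/(nm)^{1/2}$. Third, we show that efficient designs must assess a few patients far more often than the rest (Theorem~\ref{t:cap}). Finally, we show that inference for the optimal strategy carries over from continuous observation, with estimated treatment and censoring weights (Theorem~\ref{t:clt}).

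\section{Preliminaries}
\subsection{Notation}

Rescale the study period to $[0,1]$. Let $T\le1$ be the lifetime, restricted to this period, and let $q(t)\in[0,1]$ be the quality of life at time $t$, with $q(t)=0$ for $t\ge T$. The quality-adjusted lifetime is
\[
U=\int_0^1q(t)\,dt .
\]
Treatment can be started at landmarks $0<l_1<\dots<l_K<1$ and is then continued. The \emph{routine data} $O$ consist of the covariates $Z_j\in\R^d$ and treatment indicators at the landmarks, the time of death or censoring, and the indicator $\Delta_c$ of being uncensored. The pairs $(O_i,q_i)$, $i=1,\dots,n$, are independent and identically distributed, and $\P_n$ denotes the sample average. Beyond the routine data, $q$ is accessible only through \emph{assessments}. An assessment at time $t$ returns $q(t)$, possibly with noise.

\subsection{Causal Estimands}

For a unit vector $\eta$, strategy $\eta$ starts treatment at the first landmark with $\eta^\top Z_j\ge0$. Let $U^\eta$ be the potential quality-adjusted lifetime under this strategy. Given a utility function $f$, the value of the strategy is
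\[
R_f(\eta)=E f(U^\eta).
\]
The choice $f(u)=I(u>x)$ gives the survival probability. The choice $f(u)=\min(u,x)$ gives the restricted mean quality-adjusted lifetime (RQAL).

Let $\Delta_a^\eta$ indicate that the observed treatments agree with strategy $\eta$. Put $w=\Delta_c/(H_aH_c)$, where $H_a$ and $H_c$ are the products over follow-up of the conditional probabilities of the observed treatment and of remaining uncensored. If $q$ were observed continuously, one could use
\begin{equation}\label{e:oracle}
\hat R^c(\eta)=\P_n\{\Delta_a^\eta\,\hat w\,f(U)\},
\end{equation}
where $\hat w$ estimates $w$ from the routine data. This is a simple version of the estimator of Sun et al.\ (2024), and it serves as our benchmark.

\subsection{Assessment Designs}

Give each patient a clock that starts at zero. A \emph{prospective design} proceeds in steps. At each step the investigator chooses a patient, moves that patient's clock forward by a nonnegative amount, sees the routine data accrued, and may assess the patient at the current clock time. Every choice may depend on an independent random seed and on everything seen so far for all patients. After an almost surely finite number of steps, all clocks have reached one. This definition covers fixed and random visits, visits that depend on earlier responses, staggered entry and interim redesign.

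Let $M_i$ be the number of assessments of patient $i$. The design has \emph{budget} $m$ if $E\sum_iM_i\le nm$ under every law in the model. Assessments are assumed not to affect health, treatment or censoring.

\section{Estimation}\label{s:est}
\subsection{Stratified Assessments}

A \emph{level-$k$ sample} divides $[0,1]$ into $2^k$ equal strata and schedules one assessment at an independent uniform time in each. Let $U_k$ be the average response, counting zero for times after death. Censored patients receive weight zero, so their missing responses are not needed.

For $k\ge1$, pair adjacent strata and use a fair coin to send one response from each pair to each of two half-samples. Call the half-sample averages $U_k'$ and $U_k''$. Given $(O,q)$, each has the law of $U_{k-1}$, and $U_k=(U_k'+U_k'')/2$.

\subsection{A Multilevel Design and Estimator}

For $m\ge2$, let $m_0=2^{k_0}$ be the largest power of two not exceeding $m/2$. Choose a top level $k_1>k_0$ and positive numbers $\alpha_k$, $k_0<k\le k_1$, with sum one. Every patient receives a level-$k_0$ sample. Each patient also receives at most one further, independent sample, whose level $L$ satisfies
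\[
P(L=k)=\lambda_k:=m_02^{-k}\alpha_k .
\]
The mean number of assessments is at most $2m_0\le m$, and the whole schedule is drawn at enrollment.

Given approximations $F_k$ of $f$, define
\[
D_k=F_k(U_k)-\tfrac12\{F_{k-1}(U_k')+F_{k-1}(U_k'')\},\qquad
Y=F_{k_0}(U_{k_0})+\sum_{k_0<k\le k_1}\frac{I(L=k)}{\lambda_k}D_k .
\]
The conditional means telescope, so that $E(Y\mid O,q)=E\{F_{k_1}(U_{k_1})\mid O,q\}$. We estimate the value and the optimal strategy by
\begin{equation}\label{e:est}
\hat R(\eta)=\P_n(\Delta_a^\eta\,\hat w\,Y),\qquad \hat\eta\in\arg\max_\eta\hat R(\eta).
\end{equation}

\subsection{The Design in Practice}\label{s:practice}

For the two standard estimands no smoothing is needed, and we take $F_k=f$. For RQAL, take $k_1=\infty$ and $\alpha_k\propto2^{-k/4}$. For the survival probability, take $k_1=\lceil\log_2n\rceil$ and $\alpha_k$ constant. The highest levels can be omitted. For trajectories of bounded variation, the proof of Theorem~\ref{t:clt} shows that the bias is $O(n^{-1/2})$ once $2^{k_1}\ge n^{1/4}$ for RQAL, and once $2^{k_1}\ge n^{1/2}$ for the survival probability.

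\section{Theoretical properties}
\subsection{Assumptions}

Fix $B\ge2$, $p\in[1,\infty]$ and an open interval $J$ whose closure lies in $(l_1,1)$.

\begin{assumption}[Identification]\label{a:id}
$0\le w\le B$, and $E\{\Delta_a^\eta w\varphi(U)\}=E\varphi(U^\eta)$ for all $\eta$ and all bounded measurable $\varphi$.
\end{assumption}

\begin{assumption}[Density]\label{a:dens}
On $J$, the law of $U$ has a density bounded by $B$.
\end{assumption}

\begin{assumption}[Trajectories]\label{a:path}
If $p<\infty$, assessments are exact and $\sum_r|q(t_r)-q(t_{r-1})|^p\le B^p$ for every increasing sequence $(t_r)$. If $p=\infty$, then $q$ is only measurable, and each assessment at time $t$ is an independent draw from a law on $[0,1]$ that depends on $(O,q,t)$ and has mean $q(t)$.
\end{assumption}

Assumption~\ref{a:id} is the standard consequence of consistency, sequential randomization and positivity. Assumption~\ref{a:dens} is local, so atoms outside $J$ are allowed. In Assumption~\ref{a:path}, $p=1$ covers steady decline and multistate models with boundedly many transitions, $p>2$ allows paths as rough as a diffusion, and $p=\infty$ allows noisy questionnaires. Let $\mathcal M_p$ be the set of laws satisfying the three assumptions, and put
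\[
\gamma=\min(1,\tfrac12+\tfrac1p),\qquad s=\frac1{2\gamma}\in[\tfrac12,1].
\]

\subsection{The Minimax Risk for a General Utility}

We consider three losses: the uniform error $\sup_\eta|\hat R(\eta)-R_f(\eta)|$, the absolute error in estimating $\sup_\eta R_f(\eta)$, and the regret $\sup_\eta R_f(\eta)-R_f(\hat\eta)$. For any one of them, let $r_{n,m}(f)$ be the smallest worst-case expected loss over $\mathcal M_p$. The infimum is over all prospective designs with budget $m$ and all estimators, which may use the true weights $w_i$.

Write $\F g(\omega)=\int e^{i\omega u}g(u)\,du$. For $g\in L^2(\R)$, let $g_0$ be the part of $g$ with frequencies $|\omega|<1$, and let $g_j$, $j\ge1$, be the part with $2^{j-1}\le|\omega|<2^j$. Define
\[
\|g\|_{(s)}=\sum_{j\ge0}2^{js}\|g_j\|_2,\qquad
\K_s(\varphi,t)=\inf_g\{\|\varphi-g\|_1+t\|g\|_{(s)}\}.
\]
The first quantity is the norm of the Besov space $B^s_{2,1}$.

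\begin{theorem}\label{t:main}
Let $f=f^0+f^1$, where $f^0\in C^2[0,1]$ and $f^1$ is bounded, Borel and zero outside a compact subset of $J$. Suppose $f$ is not almost everywhere constant on $J$. Then, for each of the three losses and all $2\le m\le n$,
\[
r_{n,m}(f)\asymp n^{-1/2}+\K_s\{f^1,(nm)^{-1/2}\},
\]
with constants independent of $n$ and $m$. The upper bound is attained by \eqref{e:est} for suitable $F_k$, $\alpha_k$ and $k_1$.
\end{theorem}

In particular, adapting the schedule to the data improves the worst case by at most a constant factor.

\begin{corollary}\label{c:rates}
Let $2\le m\le n$ and $x\in J$.
\begin{enumerate}
\item[(a)] For fixed $m$ and $f$ as in Theorem~\ref{t:main}, $r_{n,m}(f)=O(n^{-1/2})$ if and only if $f^1\in B^s_{2,1}$.
\item[(b)] For RQAL, $r_{n,m}\asymp n^{-1/2}$ for every $p$.
\item[(c)] For the survival probability,
\[
r_{n,m}\asymp n^{-1/2}+\begin{cases}(nm)^{-1/2}\log n,&1\le p\le2,\\ (nm)^{-(p+2)/(3p+2)},&2<p<\infty,\\ (nm)^{-1/3},&p=\infty.\end{cases}
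\]
\end{enumerate}
\end{corollary}

Thus, for $p\le2$, a budget of order $\log^2n$ is necessary and sufficient for root-$n$ estimation of the survival probability. With noisy questionnaires the corresponding budget is $n^{1/2}$.

\subsection{The Exact Bound in the Illness--Death Model}

Consider a single uncensored sample in which only death is observed routinely. Quality equals $1$ until a progression time $\tau<T$, and then equals a known $\theta\in(0,1)$ until death. Assessments are exact. Fix $0<x<\theta$ and put $X=(x-\theta T)/(1-\theta)$, so that $U>x$ if and only if $\tau>X$.

Let $\psi_0$ be a density for $(\tau,X)$ that is continuous and positive on the closed triangle corresponding to $0\le\tau\le T\le1$. Put $\varrho(t)=\psi_0(t,t)$ and $\bar F(t)=P_{\psi_0}(\tau>t)$. Let $\mathcal N_n$ be the set of densities $\psi$ with $|\psi-\psi_0|\le\psi_0/\log n$.

\begin{theorem}\label{t:exact}
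For every fixed $m>0$,
\[
\lim_{n\to\infty}\frac{nm}{\log^2n}\,\inf\sup_{\psi\in\mathcal N_n}E_\psi\{\hat S-P_\psi(U>x)\}^2
=\frac1{4\pi^2}\Big[\int_0^x\{\varrho(t)\bar F(t)\}^{1/2}dt\Big]^2,
\]
where the infimum is over all prospective designs with budget $m$ and all estimators $\hat S$.
\end{theorem}

The designs that approach this bound measure time on a scale running at speed close to $(\varrho/\bar F)^{1/2}$ on $[0,x]$ and close to zero afterwards. On that scale, a random subset of patients is visited periodically until progression. Each patient's period is drawn uniformly from $[n^{-1/2},1]$. Like other locally optimal designs, these depend on $\psi_0$.

\begin{remark}\label{r:smooth}
Smoothness does not remove the logarithm. If $\psi-\psi_0$ is also required to lie in a fixed $C^r$ ball about zero, the lower bound holds with its constant multiplied by $(2r+2)^{-2}$.
\end{remark}

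\subsection{Designs with a Common Number of Assessments}

Most protocols limit the number of assessments for every patient, and not only its average. The next result shows the cost of doing so.

\begin{theorem}\label{t:cap}
Let $x\in J$, $n\ge3$ and $M\ge1$. For every prospective design with $\max_iM_i\le M$, every estimator and each of the three losses, the worst-case expected loss over $\mathcal M_p$ is at least
\[
\frac{c}{M\min(M,\log n)}\quad\text{for the survival probability},\qquad
\frac{c}{\{M\min(M,\log n)\}^2}\quad\text{for RQAL}.
\]
Here $c>0$ does not depend on $n$, $M$ or the design. For fixed $M$, neither estimand is identified. These statements remain true if $q$ is known to be nonincreasing.
\end{theorem}

Root-$n$ accuracy therefore requires a common number of assessments of order at least $n^{1/2}/\log n$ for the survival probability and $n^{1/4}/\log n$ for RQAL. For $p\le2$, unequal allocation reduces the averages to order $\log^2n$ and to two.

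\subsection{Estimated Weights and Inference}

\begin{theorem}\label{t:clt}
Let $x\in J$ and $2\le m\le n$, and use the designs of Section~\ref{s:practice}. Let $\hat w_i\in[0,B\Delta_{c,i}]$ be arbitrary functions of $O_1,\dots,O_n$.
\begin{enumerate}
\item[(a)] Uniformly over $\mathcal M_p$, the quantity $n^{1/2}E\sup_\eta|\hat R(\eta)-\hat R^c(\eta)|$ is at most $Cm^{-\gamma}$ for RQAL. If $p\le2$, it is at most $Cm^{-1/2}\log n$ for the survival probability.
\item[(b)] For RQAL, fixed $m$ and a law in $\mathcal M_p$ satisfying conditions (C.1)--(C.3) of the Appendix,
\[
n^{1/2}\{\hat R(\hat\eta)-R_f(\eta_{opt})\}\to_dN(0,\sigma_c^2+\sigma_m^2).
\]
Here $\sigma_c^2$ is the asymptotic variance under continuous observation, and $\sigma_m^2=E[\Delta_a^{\eta_{opt}}w^2\{Y-f(U)\}^2]\le Cm^{-2\gamma}$.
\end{enumerate}
\end{theorem}

Part (a) needs no rate or entropy condition on the weights. They may come from logistic regression or from the undersmoothed highly adaptive lasso, as in Sun et al.\ (2024). The estimator is first-order equivalent to the benchmark \eqref{e:oracle} when $m\to\infty$ for RQAL, and when $m/\log^2n\to\infty$ for the survival probability with $p\le2$.

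\section{Discussion}

The logarithm in Corollary~\ref{c:rates}(c) is caused by the direction of time. Suppose $p=1$ and the past could be assessed. Then $|U_j-U|\le B2^{-j}$ always. Following Elfverson et al.\ (2016), one could refine level by level and stop once $|U_j-x|>3B2^{-j}$, because all later $D_k$ then vanish. Computing $D_k$ would take $O(k)$ assessments on average, and $\lambda_k\propto2^{-k/2}$ would give root-$n$ accuracy with a bounded budget. In a prospective study, one learns that a patient is close to the threshold only after the relevant visits have been missed.

Several questions remain. Our results are theoretical, and we have not studied finite-sample performance. The exact constant is established for one hidden transition only. We have also assumed that the routine data suffice to control confounding and censoring. If dropout depends on health between visits, the closely monitored patients carry information about that dependence, and the best way to use it is unknown.

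\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bergh, J. and L\"ofstr\"om, J. (1976) \emph{Interpolation Spaces}. Springer.
\item Bujok, K., Hambly, B. M. and Reisinger, C. (2015) Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodol. Comput. Appl. Probab.}, 17, 579--604.
\item Chen, P.-L. and Sen, P. K. (2001) Quality-adjusted survival estimation with periodic observations. \emph{Biometrics}, 57, 868--874.
\item Creutzig, J., Dereich, S., M\"uller-Gronbach, T. and Ritter, K. (2009) Infinite-dimensional quadrature and approximation of distributions. \emph{Found. Comput. Math.}, 9, 391--429.
\item Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 633--667.
\item Elfverson, D., Hellman, F. and M{\aa}lqvist, A. (2016) A multilevel Monte Carlo method for computing failure probabilities. \emph{SIAM/ASA J. Uncertain. Quantif.}, 4, 312--330.
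\item Gelber, R. D., Gelman, R. S. and Goldhirsch, A. (1989) A quality-of-life-oriented endpoint for comparing therapies. \emph{Biometrics}, 45, 781--795.
\item Geskus, R. and Groeneboom, P. (1999) Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.}, 27, 627--674.
\item Giles, M. B. (2008) Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 607--617.
\item Giles, M. B. and Haji-Ali, A.-L. (2019) Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7, 497--525.
\item Giles, M. B., Nagapetyan, T. and Ritter, K. (2015) Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3, 267--295.
\item Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 59--79.
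\item Moon, N. C., Zeng, L. and Cook, R. J. (2019) Cohort study design for illness-death processes with disease status under intermittent observation. \emph{Biostat. Epidemiol.}, 3, 178--200.
\item Rhee, C.-H. and Glynn, P. W. (2015) Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 1026--1043.
\item Sun, H., Ertefaie, A., Duttweiler, L. and Johnson, B. A. (2024) Constructing optimal treatment length strategies to maximize quality-adjusted lifetimes. arXiv:2412.05108.
\item van der Laan, M. J. and Hubbard, A. (1999) Locally efficient estimation of the quality-adjusted lifetime distribution with right-censored data and covariates. \emph{Biometrics}, 55, 530--536.
\item van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022) Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.
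\item Zhao, H. and Tsiatis, A. A. (1997) A consistent estimator for the distribution of quality adjusted survival time. \emph{Biometrika}, 84, 339--348.
\end{list}}

\appendix
\numberwithin{equation}{section}
\section{Appendix}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$, the level or the design. The following conditions are used only in Theorem~\ref{t:clt}(b).

\medskip\noindent{\bf Regularity Conditions:}
\begin{enumerate}
\item[(C.1)] $R_f$ is continuous with a unique maximizer $\eta_{opt}$, and $P(\Delta_a^\eta\ne\Delta_a^{\eta_{opt}})\to0$ as $\eta\to\eta_{opt}$.
\item[(C.2)] $\P_n(\hat w-w)^2\to_p0$.
\item[(C.3)] $n^{1/2}(\hat R^c-R_f)$ converges weakly in the uniform norm to a tight centered Gaussian process that is almost surely continuous at $\eta_{opt}$ and has variance $\sigma_c^2$ there.
\end{enumerate}
None of these involves the assessments. For known weights, (C.3) follows from (C.1) and the Donsker property of Vapnik--Chervonenkis (VC) classes.

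\subsection{Three lemmas}

\begin{lemma}\label{l:max}
Let $\mathrm{bias}=E|E(Y\mid O,q)-f(U)|$ and
\[
\sigma^2=E\,\mathrm{var}\{F_{k_0}(U_{k_0})\mid O,q\}+\sum_kE(D_k^2)/\lambda_k .
\]
For weights as in Theorem~\ref{t:clt}, $E\sup_\eta|\hat R-\hat R^c|\le C(\sigma n^{-1/2}+\mathrm{bias})$. If $\hat w=w$ and $f$ is bounded, then $E\sup_\eta|\hat R^c-R_f|\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
For each patient, $\Delta_a^\eta$ is determined by the signs of $K$ linear forms in $\eta$. These indicators therefore form a VC class. For fixed $O_i$ and independent centered variables $e_i$, symmetrization and the entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4) give
\begin{equation}\label{e:vc}
E\sup_\eta\Big|\sum_i\Delta_{a,i}^\eta e_i\Big|\le C\Big(\sum_iEe_i^2\Big)^{1/2}.
\end{equation}
Apply this conditionally on all $(O_i,q_i)$, with $e_i=\hat w_i\{Y_i-E(Y_i\mid O_i,q_i)\}$, and note that $E\,\mathrm{var}(Y\mid O,q)\le\sigma^2$. The conditional means contribute at most $B\cdot\mathrm{bias}$. The second claim follows from the same symmetrization and entropy bound.
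\end{proof}

Put $\delta_k=2^{-\gamma k}$ and $\xi_k=1+\delta_k^{-1}\max(|U_k-U|,|U_k'-U|,|U_k''-U|)$, omitting the last two entries if $k=0$. Let $N_k=[U-\delta_k\xi_k,U+\delta_k\xi_k]$.

\begin{lemma}\label{l:loc}
We have $E(\xi_k^7\mid O,q)\le C$. For a compact set $J'\subset J$, uniformly over $v\in J'$ and $C^1$ functions $\varphi$ supported in $J'$,
\begin{align}
E\{\xi_k^5I(v\in N_k)\}&\le C\delta_k,\label{e:near}\\
E\Big(\xi_k^4\sup_{N_k}\varphi^2\Big)&\le C(\|\varphi\|_2^2+\delta_k^2\|\varphi'\|_2^2).\label{e:sup}
\end{align}
\end{lemma}

\begin{proof}
Given $(O,q)$, the response in stratum $r$ lies in an interval of length $o_r$. If $p<\infty$ then $\sum o_r^p\le B^p$, and if $p=\infty$ then $o_r\le1$. In both cases $4^{-k}\sum o_r^2\le B^2\delta_k^2$, using H\"older's inequality when $p>2$. Hoeffding's inequality gives $P(|U_k-U|>z\delta_k\mid O,q)\le2e^{-2z^2/B^2}$. Applied at levels $k$ and $k-1$, this proves the moment bound.

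Next, $I(v\in N_k)\le\xi_k^2\min\{1,\delta_k^2/(U-v)^2\}$. By Assumption~\ref{a:dens}, the minimum has mean at most $4B\delta_k+\delta_k^2/\mathrm{dist}(v,J^c)^2$. This proves \eqref{e:near}. Finally, by Cauchy--Schwarz,
\[
\sup_{N_k}\varphi^2\le2\varphi(U)^2+2\delta_k\xi_k\int\varphi'(v)^2I(v\in N_k)\,dv.
\]
Multiply by $\xi_k^4$, take expectations and use \eqref{e:near}.
\end{proof}

The transcript $\T$ of a design is the seed together with everything revealed. The next lemma is a form of the rectangle property of communication protocols.

\begin{lemma}\label{l:rect}
Let $\X_1,\dots,\X_n$ be independent under $P_0$. Suppose that each step reveals a measurable function of one $\X_i$, where the index and the function are determined by the preceding transcript. Then the $\X_i$ are independent given $\T$, and the conditional law of $\X_i$ is changed only by steps concerning $\X_i$.

Let $P_b$ have density $\prod_i\{1+b(\X_i)\}$ with respect to $P_0$, where $E_0b(\X_i)=0$ and $|b|\le1/2$. Put $\bar b_i=E_0\{b(\X_i)\mid\T\}$. The likelihood ratio of the transcript is $\prod_i(1+\bar b_i)$, and the Kullback--Leibler divergence between its laws satisfies
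\begin{equation}\label{e:kl}
\mathrm{KL}(P_0,P_b)\le\sum_iE_0\bar b_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Conditioning a product law on a function of one coordinate changes only that factor. Induction over the steps proves the first claim, since the decision to stop is determined by the transcript. The likelihood ratio is $E_0[\prod\{1+b(\X_i)\}\mid\T]$, which then factorizes. For \eqref{e:kl}, use $E_0\bar b_i=0$ and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Fix a smooth function $\chi:\R\to[0,1]$, not identically zero, that has compact support in $J$ and equals one on the support of $f^1$.

\subsubsection*{Step 1: The upper bound}

Take $g$ with $\|g\|_{(s)}<\infty$ and $\|f^1-g\|_1<\infty$. Set
\[
G_k=\sum_{j\le\gamma k}g_j,\qquad F_k=f^0+\chi G_k,\qquad a_k=\delta_k^2+\sum_j\min\{1,(2^j\delta_k)^2\}\|g_j\|_2 .
\]
Since $U_k$ is the midpoint of $U_k'$ and $U_k''$, Taylor's theorem gives
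\[
|D_k|\le\sup_{N_k}|\chi(G_k-G_{k-1})|+C\delta_k^2\xi_k^2\Big\{1+\sup_{N_k}|(\chi G_{k-1})''|\Big\}.
\]
By Plancherel's theorem, $\|g_j^{(r)}\|_2\le2^{jr}\|g_j\|_2$. Any index $j$ occurring in $G_k-G_{k-1}$ has $1/2<2^j\delta_k\le1$. Hence \eqref{e:sup} yields $ED_k^2\le Ca_k^2$. Because $2^{k/2}=\delta_k^{-s}$ and $0<s<2$, summing geometric series gives $\sum_k2^{k/2}a_k\le C(1+\|g\|_{(s)})$. With $\alpha_k\propto2^{k/2}a_k$ we obtain
\[
\sum_kE(D_k^2)/\lambda_k\le C(1+\|g\|_{(s)})^2/m .
\]

The frequencies of $G_{k_0}$ are at most $m\le n$ in absolute value, and $|\F(g-f^1)|\le\|g-f^1\|_1$. So $\|G_{k_0}\|_2\le\|f^1\|_2+n^{1/2}\|f^1-g\|_1$. By \eqref{e:sup}, the root mean square of $F_{k_0}(U_{k_0})$ is at most $C(1+n^{1/2}\|f^1-g\|_1)$.

For the bias, the mean value theorem, \eqref{e:sup} and Assumption~\ref{a:dens} give
\[
E|F_k(U_k)-f(U)|\le C\delta_k+C\sum_{j\le\gamma k}2^j\delta_k\|g_j\|_2+B\|\chi(G_k-f^1)\|_1 .
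\]
As $k\to\infty$, the sum tends to zero by dominated convergence, and $G_k\to g$ in $L^2$. For large $k_1$, therefore, $\mathrm{bias}\le n^{-1/2}+B\|f^1-g\|_1$ throughout $\mathcal M_p$. By Lemma~\ref{l:max}, the expected uniform error is at most
\[
C\{n^{-1/2}+\|f^1-g\|_1+(nm)^{-1/2}\|g\|_{(s)}\}.
\]
Take the infimum over $g$. The other two losses are at most twice the uniform error.

\subsubsection*{Step 2: A family of trials}

Choose a small $a\in(0,l_1)$ such that $\theta=1-a$ satisfies $\theta^2\ge3/4$ and $\theta^2>\sup J+a^2$. Under $P_0$, a patient is described by three independent variables $\X=(A,\zeta,T)$.
\begin{itemize}
\item $A$ is a fair coin. Treatment starts at $l_1$ if $A=1$ and the patient is alive, and otherwise never starts.
\item $\zeta$, specified below, determines the trajectory and any assessment noise on $[0,a)$.
\item $T$ is uniform on $[a,1]$. On $[a,T)$, quality equals $\theta$ and is observed exactly.
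\end{itemize}
There is no censoring, and $Z_j\equiv(1,0,\dots,0)^\top$. Every strategy thus either starts at $l_1$ or never starts, and $w\le2$. Write $U^-=\int_0^aq$, so that $U=U^-+\theta(T-a)$. Given $\zeta$, the variable $U$ is uniform on an interval of length $\theta^2$ containing $J$.

Call $b=Ab^*(\zeta,T)$ \emph{admissible} if $|b^*|\le1/2$, $E_0(b^*\mid\zeta)=0$, and $b^*=0$ when $T\le l_1$. Then $P_{\pm b}$ are randomized trials in which treatment affects only the time of death after $l_1$. Assumption~\ref{a:id} holds, and $U$ has density at most $3/(2\theta^2)\le2$. The value of starting at $l_1$ exceeds that of never starting by $\pm\kappa$, where $\kappa=E_0\{b^*f(U)\}$. The value of never starting is the same under both laws.

Suppose $\sum_iE_0\bar b_i^2\le1/50$. By \eqref{e:kl} and Pinsker's inequality, the transcripts under $P_b$ and $P_{-b}$ are within $1/5$ in total variation. The two laws have opposite optimal decisions, and their optimal values differ by $|\kappa|$. The two-point argument then gives, for each of the three losses,
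\begin{equation}\label{e:two}
\max_{\pm}E_{\pm b}(\text{loss})\ge2|\kappa|/5 .
\end{equation}
We may add information to the transcript, since this can only increase the divergence. We add all the $A_i$ at the end.

\subsubsection*{Step 3: The information inequality}

For each $p$ we construct $\zeta$, satisfying Assumption~\ref{a:path}, and a variable $G=G(\zeta)\in[0,1]$ with $E_0G>0$, having the following property. Let $h$ be supported in $J$, with $\int h=0$ and $|h|\le1/2$, so that $b=AGh(U)$ is admissible. Then every prospective design with budget $m$ satisfies
\begin{equation}\label{e:info}
\sum_iE_0\bar b_i^2\le Cnm\,\sup_j4^{-js}\|h_j\|_2^2 .
\end{equation}

Apply the first part of Lemma~\ref{l:rect} with $\zeta_i$ and $(A_i,T_i)$ as separate blocks. Define the subprobability measure $\mu_i(dy)=E_0\{G_iI(U_i^-\in dy)\mid\T\}$. Until the clock of patient $i$ reaches $a$, nothing in the transcript depends on $T_i$. Afterwards, nothing more is learned about $\zeta_i$. Hence \emph{$\mu_i$ is independent of $T_i$}. Since $\bar b_i=A_i\int h\{y+\theta(T_i-a)\}\mu_i(dy)$, integrating over $T_i$ and applying Plancherel's theorem gives
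\begin{equation}\label{e:planch}
E_0\bar b_i^2\le\int|\F h(\omega)|^2E_0|\F\mu_i(\omega)|^2d\omega .
\end{equation}
We claim that, for a fixed $r>2s$ and random variables $\rho_i\ge1$,
\begin{equation}\label{e:res}
|\F\mu_i(\omega)|^2\le\min\{1,(\rho_i/|\omega|)^r\},\qquad E_0\rho_i^{2s}\le C(1+E_0M_i).
\end{equation}
The first bound implies $\sum_j4^{js}\sup_{\omega\text{ in band }j}|\F\mu_i(\omega)|^2\le C\rho_i^{2s}$. Thus \eqref{e:planch} and \eqref{e:res} give \eqref{e:info}. We verify \eqref{e:res} in three cases, dropping the index $i$ and writing $M'$ for the number of assessments before time $a$.

\emph{Case $p\le2$, where $2s=1$.} Let quality fall from $1$ to $\theta$ at a time $\tau$ uniform on $[0,a]$, and let $G=I(\tau<a/2)$. The total variation of $q$ is one, and $U^-=\theta a+a\tau$. Fix the seed and all latent variables except $\tau$. The assessments made as long as no fall has been seen form a fixed sequence of \emph{planned times}, which cut $[0,a]$ into cells. Given $\T$, the time $\tau$ is uniform on the cell $\C$ containing it.

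If $\C$ misses $[0,a/2)$, then $\mu=0$ and we set $\rho=1$. Otherwise $|\F\mu(\omega)|\le\rho/|\omega|$ with $\rho=2/(a|\C|)$. Let $\nu$ be the number of planned times before $a/2$. At most $\nu+1$ cells meet $[0,a/2)$, and each has probability $|\C|/a$. So the conditional mean of $\rho$ is at most $1+2(\nu+1)/a^2$. All $\nu$ assessments take place if $\tau\ge a/2$, so the conditional mean of $M'$ is at least $\nu/2$. This proves \eqref{e:res} with $r=2$.

\emph{Case $2<p<\infty$, where $2s<2$.} Let $\Xi(t)=\max\{0,\min(t,1-t)\}$ and let $V_{jk}$ be independent and uniform on $[-1,1]$. Take $G=1$ and
\[
q(t)=\tfrac12+\epsilon\sum_{j\ge0}\sum_{k=0}^{2^j-1}2^{-j/p}V_{jk}\,\Xi(2^jt/a-k),\qquad t<a .
\]
Increments of the series over a distance $y$ are at most $C\sum_j2^{-j/p}\min(1,2^jy)\le Cy^{1/p}$. For small fixed $\epsilon$, therefore, $q$ takes values in $[0,1]$ and has $p$-variation at most two, including its jumps at $a$ and $T$.

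Let an assessment reveal every $V_{jk}$ whose half-open dyadic interval contains the assessment time. Given $\T$, the unrevealed coefficients remain independent and uniform. Choose $j$ with $2(M'+1)\le2^j<4(M'+1)$. At least $2^{j-1}$ coefficients at this level are unrevealed, and each enters $U^-$ with weight $c2^{-j(1+1/p)}$. Using $(\sin y/y)^2\le(1+y^2/3)^{-1}$ and Bernoulli's inequality,
\[
|\F\mu(\omega)|^2\le\{1+c\omega^24^{-j(1+1/p)}\}^{-2^{j-1}}\le C4^{\gamma j}/\omega^2 .
\]
This proves \eqref{e:res} with $r=2$ and $\rho=C(M'+1)^\gamma$.

\emph{Case $p=\infty$, where $2s=2$.} Let $q\equiv V$ on $[0,a)$, where $V$ is uniform on $[0,1]$, and let the responses be Bernoulli with mean $V$. Let $G$ be a smooth nonzero function of $V$ supported in $[1/4,3/4]$. After $k$ successes, the conditional density $\beta$ of $V$ is that of the $\mathrm{Beta}(k+1,M'-k+1)$ law. Its mean and variance give $\int(k-M'v)^2\beta(v)\,dv\le M'/4+1$. On the support of $G$ we have $|(\log\beta)'|\le C|k-M'v|$ and $|(\log\beta)''|\le CM'$. Hence $\|(G\beta)''\|_1\le C(M'+1)$. Since $U^-=aV$, two integrations by parts give $|\F\mu(\omega)|\le C(M'+1)/\omega^2$. This proves \eqref{e:res} with $r=4$ and $\rho=C(M'+1)^{1/2}$.

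\subsubsection*{Step 4: The least favorable direction}

We choose $h$ by duality, in the spirit of Donoho and Liu (1991). Let $t=(nm)^{-1/2}$. The map $\K_s(\cdot,t)$ is a seminorm on $L^1(\R)$, bounded by both $\|\cdot\|_1$ and $t\|\cdot\|_{(s)}$. By the Hahn--Banach theorem there is $h^0$ with $|h^0|\le1$ such that
\[
\int f^1h^0=\K_s(f^1,t),\qquad\Big|\int\varphi h^0\Big|\le t\|\varphi\|_{(s)}\quad(\varphi\in L^1\cap L^2).
\]
Put $h^1=\chi h^0$. Multiplication by $\chi$ is bounded on $L^2$ and on the Sobolev space $H^2$. It is therefore bounded on $B^s_{2,1}$, which is a real interpolation space between them (Bergh and L\"ofstr\"om, 1976, Theorem 6.2.4). Taking $\varphi=\chi h^1_j$ gives $\|h_j^1\|_2^2\le Ct2^{js}\|h_j^1\|_2$. Taking $\varphi=\chi$ and $\varphi=\chi f^0$ gives $|\int h^1|+|\int f^0h^1|\le Ct$.

Let $h=\epsilon\{h^1-\chi\int h^1/\int\chi\}$. Then
\[
\int h=0,\qquad|h|\le2\epsilon,\qquad\|h_j\|_2\le C\epsilon t2^{js},\qquad\int fh\ge\epsilon\{\K_s(f^1,t)-Ct\}.
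\]
For a small constant $\epsilon$, the right side of \eqref{e:info} is at most $1/50$. Since $\kappa=\theta^{-2}E_0(G)\int fh$, inequality \eqref{e:two} gives $r_{n,m}(f)\ge c\{\K_s(f^1,t)-Cn^{-1/2}\}$.

Now take instead $h=\epsilon n^{-1/2}(f-\bar f)$ on $J$ and zero elsewhere, where $\bar f$ is the average of $f$ over $J$. Then $\sum_iE_0\bar b_i^2\le n\|h\|_\infty^2\le1/50$ for small $\epsilon$. As $f$ is not constant on $J$, this gives $r_{n,m}(f)\ge cn^{-1/2}$. A suitable convex combination of the two lower bounds completes the proof. \qed

\subsection{Proof of Corollary~\ref{c:rates}}

If $\|f^1\|_{(s)}<\infty$, then $\K_s(f^1,t)=O(t)$. Conversely, suppose $\K_s(f^1,t)=O(t)$ along a sequence $t\to0$. Then $f^1$ is an $L^1$ limit of functions with bounded Besov norm. Their Fourier transforms converge uniformly, so Fatou's lemma gives $\|f^1\|_{(s)}<\infty$. This proves (a).

For (b) and (c), let $f^1$ be $f$ times a smooth function that has compact support in $J$ and equals one near $x$. For RQAL, integration by parts gives $\F f^1(\omega)=O(\omega^{-2})$. Hence $\|f^1_j\|_2=O(2^{-3j/2})$, which proves (b).

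For the indicator, $|\F f^1(\omega)|=|\omega|^{-1}+O(\omega^{-2})$, so $\|f_j^1\|_2\asymp2^{-j/2}$ for large $j$. Put $\phi(\delta)=\log(1/\delta)$ if $s=1/2$ and $\phi(\delta)=\delta^{1/2-s}$ otherwise. Mollifying $f^1$ at a small scale $\delta$ gives $g$ with $\|f^1-g\|_1\le C\delta$ and $\|g_j\|_2\le C2^{-j/2}\min\{1,(2^j\delta)^{-1}\}$. Thus $\|g\|_{(s)}\le C\phi(\delta)$. Conversely, if $\|f^1-g\|_1=\delta$, then $\|g_j\|_2\ge\|f_j^1\|_2-2^{j/2}\delta$. Summing over $2^j\le c/\delta$ gives $\|g\|_{(s)}\ge c\phi(\delta)$ for small $\delta$. Minimizing $\delta+t\phi(\delta)$ shows that $\K_s(f^1,t)$ is of order $t\log(1/t)$ if $s=1/2$ and $t^{2/(2s+1)}$ otherwise. This proves (c). \qed

\subsection{Proof of Theorem~\ref{t:exact}}

\subsubsection*{Step 1: An estimator based on uniformly distributed spacings}

Let $\nu$ be a positive continuous function on $\R$ that is constant outside a compact set, and put $\Lambda(t)=\int_0^t\nu$. Let $\Pi$ be the indicator of $[-1/2,1/2]$ and let $\ell(v)=\log|(2v+1)/(2v-1)|$. The function $\ell/\pi$ is the Hilbert transform of $\Pi$, so $\|\ell\|_2=\pi$. We can therefore choose an odd, continuous, compactly supported $\varphi$ with $\int\varphi\ell=1$ and $\|\varphi\|_2$ arbitrarily close to $1/\pi$.

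Put $\Phi=\varphi*\Pi$ and $\Psi(z)=\int_0^z\Phi(v)\,dv/v$. The function $\Phi$ is odd, $C^1$ and compactly supported, and $\int_\R\Phi(v)\,dv/v=\int\varphi\ell=1$. Thus $\Psi$ is Lipschitz and equals $\mathrm{sign}(z)/2$ for large $|z|$.

Give each patient a spacing $h$ drawn with constant density $\lambda$ on $[n^{-1/2},1]$. With the remaining probability, the patient has no periodic visits. Draw $V$ uniformly from $[0,1]$, and assess at the positive times $t$ with $\Lambda(t)\in h(\mathbb Z+V)$ until progression or death is seen. Because $\tau<T$, this identifies the grid cell containing $\Lambda(\tau)$. Given $(\tau,X,h)$, the midpoint $\Lambda^*$ of that cell is uniform on $[\Lambda(\tau)-h/2,\Lambda(\tau)+h/2]$. Set
\[
Y_1=\frac1{\lambda h}\varphi\Big\{\frac{\Lambda^*-\Lambda(X)}h\Big\},
\]
with $Y_1=0$ for patients without periodic visits. Writing $u=\Lambda(\tau)-\Lambda(X)$,
\[
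E(Y_1\mid\tau,X)=\int_{n^{-1/2}}^1\Phi(u/h)\frac{dh}h=\Psi(n^{1/2}u)-\Psi(u).
\]
With probability $1/\log n$, also assess the patient at an independent uniform time. The identity
\[
\Psi(u)=\Psi\{-\Lambda(X)\}+\int_0^1I(\tau>t)\,\frac{d}{dt}\Psi\{\Lambda(t)-\Lambda(X)\}\,dt
\]
has a bounded integrand. Inverse weighting therefore yields $Y_2$ with $E(Y_2\mid\tau,X)=\Psi(u)$ and $EY_2^2=O(\log n)$. Let $\hat S=\P_n(1/2+Y_1+Y_2)$.

\subsubsection*{Step 2: Its risk}

Under $\psi_0$, the density of $u$ at $y$ is $\int\psi_0(t,z)/\nu(z)\,dt$, where $z=\Lambda^{-1}\{\Lambda(t)-y\}$. It is bounded and tends to $\int_0^x\varrho/\nu$ as $y\to0$. Under any $\psi\in\mathcal N_n$, expectations of nonnegative variables change by a factor $1+o(1)$. Hence, uniformly over $\mathcal N_n$, the bias of $\hat S$ is $O(n^{-1/2})$ and
\[
EY_1^2=\frac1\lambda\int_{n^{-1/2}}^1E(\varphi^2*\Pi)(u/h)\frac{dh}{h^2}
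=\{1+o(1)\}\frac{\log n}{2\lambda}\|\varphi\|_2^2\int_0^x\frac\varrho\nu .
\]
Given $(\tau,h)$, the mean number of periodic visits is at most $\Lambda(\tau)/h+1$. The mean number of assessments is thus at most
\[
\lambda\{\tfrac12E\Lambda(\tau)\log n+1\}+1/\log n,\qquad E\Lambda(\tau)=\{1+o(1)\}\int_0^1\nu\bar F .
\]
The budget is met with $\lambda\sim2m/(\log n\int_0^1\nu\bar F)$, which is less than one for large $n$. Since $EY_2^2=o(\log^2n)$, the upper limit in the theorem is at most
\[
\tfrac14\|\varphi\|_2^2\int_0^1\nu\bar F\int_0^x\varrho/\nu .
\]
Let $\|\varphi\|_2\to1/\pi$. Take $\nu=(\varrho/\bar F)^{1/2}$ on $[0,x]$ and let $\int_x^1\nu\to0$. This gives the upper bound.

\subsubsection*{Step 3: A least favorable submodel}

Let $\beta\ge0$ be smooth, with compact support in $(0,x)$ and $\beta^2\le\varrho\bar F$. Let $\Omega$ be smooth, even and supported in $[-1,1]$, with $\Omega(0)=1$ and $\F\Omega\ge0$. A normalized self-convolution of an even bump has these properties. Put $h_0=n^{-1/2}\log^2n$, $h_1=1/\log n$ and
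\[
\Gamma(v)=\int_{h_0}^{h_1}\Omega(v/h)\frac{dh}h,\qquad g=-\Gamma',\qquad\psi_\epsilon(t,z)=\psi_0(t,z)+\epsilon\beta(z)g(t-z),
\]
for $|\epsilon|\le\epsilon_n=(\log n/n)^{1/2}$. For large $n$ the perturbation is supported inside the triangle. It integrates to zero, and $\epsilon_n\|g\|_\infty\le C\epsilon_n/h_0=o(1/\log n)$. Hence $\psi_\epsilon\in\mathcal N_n$. Moreover,
\begin{equation}\label{e:slope}
\frac d{d\epsilon}P_\epsilon(U>x)=\Gamma(0)\int\beta=\{\tfrac12+o(1)\}\log n\int\beta .
\end{equation}
We have
\[
|\F g(\omega)|=|\omega|\int_{h_0}^{h_1}\F\Omega(h\omega)\,dh\le\int_0^\infty\F\Omega=\pi,
\]
and Minkowski's inequality gives $\|\Gamma\|_2\le Ch_1^{1/2}$. For an interval $\C=(t',t'']$, the function $g_\C(z)=\int_\C g(t-z)\,dt=\Gamma(t'-z)-\Gamma(t''-z)$ therefore satisfies
\begin{equation}\label{e:cell}
\|g_\C\|_2^2\le\min(\pi^2|\C|,\,Ch_1).
\end{equation}

\subsubsection*{Step 4: Each assessment contributes information at most $\pi^2+o(1)$}

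Let $\dot\ell_i$ be the score at $\epsilon$ of $(\tau_i,X_i)$. By Lemma~\ref{l:rect}, the score of the transcript is $\sum_iE_\epsilon(\dot\ell_i\mid\T)$. Patients are independent given $\T$, which has two consequences. The summands are uncorrelated, and the $i$th is unchanged by conditioning also on the other patients.

Fix the seed and the other patients. Let $t_1\le t_2\le\cdots$ be the times at which patient $i$ is assessed as long as he or she is found alive and free of progression. They cut $[0,1]$ into cells. The transcript is then a function of $X_i$ and the cell containing $\tau_i$. By Jensen's inequality, the conditional second moment of the $i$th summand is at most $\sum_\C\mathcal I(\C)$, where
\[
\mathcal I(\C)=\int\frac{\beta(z)^2g_\C(z)^2}{\int_\C\psi_\epsilon(t,z)\,dt}\,dz .
\]
Only points $z$ in the support of $\beta$ and within $h_1$ of an endpoint of $\C=(t',t'']$ contribute. For large $n$, that endpoint is one of the $t_r$ and lies in $(0,x)$.

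Suppose $|\C|\le h_1^{1/2}$. Uniformly over contributing $z$ and $t\in\C$, we have $\psi_\epsilon(t,z)\sim\varrho(z)$ and $\beta(z)^2/\varrho(z)\le\bar F(z)\sim\bar F(t'')$. Also $t''<x$, so $t''$ is one of the $t_r$. By \eqref{e:cell}, $\mathcal I(\C)\le\{\pi^2+o(1)\}\bar F(t'')$.

Suppose $|\C|>h_1^{1/2}$. Integrating over the part of $\C$ within $h_1^{1/2}$ of the relevant endpoint bounds the denominator below by $ch_1^{1/2}$. Then \eqref{e:cell} gives $\mathcal I(\C)\le Ch_1^{1/2}$. Each $t_r$ is an endpoint of at most two cells, and $\bar F\ge\bar F(x)>0$ on $(0,x)$. Altogether,
\[
\sum_\C\mathcal I(\C)\le\{\pi^2+o(1)\}\sum_r\bar F(t_r)\le\{\pi^2+o(1)\}\sum_rP_\epsilon(\tau_i>t_r).
\]
The last sum is at most the conditional mean of $M_i$. The Fisher information of the transcript is thus at most $\{\pi^2+o(1)\}nm$, uniformly in $\epsilon$ and in the design.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared slope \eqref{e:slope} divided by the sum of the average Fisher information and the information of the prior. It applies because the likelihood ratio is a positive polynomial in $\epsilon$. The squared-cosine prior on $[-\epsilon_n,\epsilon_n]$ has information $\pi^2/\epsilon_n^2=o(n)$. The lower limit in the theorem is therefore at least $(\int\beta)^2/(4\pi^2)$. Letting $\beta\to(\varrho\bar F)^{1/2}$ in $L^1(0,x)$ completes the proof.

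For Remark~\ref{r:smooth}, take $h_0=n^{-1/(4r+4)}$. The perturbation then has $C^r$ norm $O(\epsilon_nh_0^{-r-1})=o(1)$. The only other change is that $\Gamma(0)\sim\log n/(4r+4)$. \qed

\subsection{Proof of Theorem~\ref{t:cap}}

We may assume that $M$ is an integer. Use the trials of Step 2 in the proof of Theorem~\ref{t:main}. Divide $[0,a)$ into $k\ge2$ equal blocks. In block $j$, let quality fall by $a/k$ at an independent uniform time $\tau_j$, starting from $q(0)=1$. The path is nonincreasing, so Assumption~\ref{a:path} holds for every $p$. We have $U^-=\theta a+(a/k)\sum_j\tau_j$.

For a positive integer $r$, put $\omega=2\pi rk^2/a^2$. Each $\exp(i\omega a\tau_j/k)$ has mean zero. As $k\ge2$,
\begin{equation}\label{e:zero}
E_0e^{i\omega U^-}=E_0(U^-e^{i\omega U^-})=0 .
\end{equation}
Let $y_0=\theta(l_1-a)$. Since $2\pi/\omega\le a^2<\theta^2-x$, we can choose $y_1\in(x,\theta^2]$ such that $y_1-y_0$ is a multiple of $2\pi/\omega$. For any phase $\phi$,
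\[
b=\tfrac12A\,I\{y_0<\theta(T-a)<y_1\}\cos(\omega U+\phi)
\]
is admissible, and
\[
\kappa=\frac1{2\theta^2}\,\mathrm{Re}\Big\{e^{i\phi}E_0\int_{U^-+y_0}^{U^-+y_1}f(u)e^{i\omega u}du\Big\}.
\]
The range of integration always contains $x$. Integrate by parts. The endpoint terms have mean zero by \eqref{e:zero}. The remaining term, at $x$, has modulus $\omega^{-1}$ for the indicator and $\omega^{-2}$ for RQAL. For a suitable $\phi$, then, $\kappa\ge1/(2\omega)$ or $\kappa\ge1/(2\omega^2)$, respectively.

By Lemma~\ref{l:rect}, given $\T$ the times $\tau_j$ of a patient are independent and uniform on cells. If cell $j$ occupies a fraction $v_j$ of its block, then
\begin{equation}\label{e:sinc}
|\bar b|\le\frac12\prod_{j=1}^k\Big|\frac{\sin(\pi rv_j)}{\pi rv_j}\Big| .
\end{equation}

First take $k=M+1$ and $r=1$. Some block contains no assessment, so some $v_j=1$ and $\bar b=0$. The transcripts under $P_b$ and $P_{-b}$ then have the same law, for every $n$. This proves non-identification. Since $\omega\asymp M^2$, inequality \eqref{e:two} gives the theorem when $M\le\log n$.

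If $M>\log n$, take $k=\lceil\log_2(50n)\rceil$, $Q=\lceil2M/k\rceil$ and $r=2^9(Q+1)$. Then $\omega\asymp M\log n$. At least $k/2$ blocks receive at most $Q$ assessments. Call such a block \emph{resolved} if $v_j\le2^{-8}/(Q+1)$. Whether block $j$ is resolved is determined by the seed, the other patients and $\tau_1,\dots,\tau_j$. Given all of these except $\tau_j$, the planned times in block $j$ are fixed. The block can be resolved only if $\tau_j$ falls in one of the first $Q+1$ cells and that cell has relative length at most $2^{-8}/(Q+1)$. This has conditional probability at most $2^{-8}$.

By a union bound, the probability that at least $k/4$ blocks are resolved is at most $2^k2^{-2k}=2^{-k}$. Outside this event, at least $k/4$ factors in \eqref{e:sinc} are smaller than $1/4$, so their squared product is at most $2^{-k}$. Hence $\sum_iE_0\bar b_i^2\le n2^{-k}\le1/50$, and \eqref{e:two} applies again. \qed

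\subsection{Proof of Theorem~\ref{t:clt}}

For the indicator, both $|D_k|$ and $|f(U_k)-f(U)|$ are at most $I(x\in N_k)$. By \eqref{e:near}, $ED_k^2\le C\delta_k$, the base level contributes at most $C\delta_{k_0}$ to $\sigma^2$, and $\mathrm{bias}\le C\delta_{k_1}$. For $p\le2$ and the stated design, $\sigma^2\le Cm^{-1}\log^2n$ and $\mathrm{bias}\le C/n$.

For RQAL, $f$ is Lipschitz and linear on each side of $x$. Hence $|D_k|\le\delta_k\xi_kI(x\in N_k)$, which gives $E|D_k|\le C\delta_k^2$ and $ED_k^2\le C\delta_k^3$. It follows that $\mathrm{bias}\le C\delta_{k_1}^2$, and the bias is zero when $k_1=\infty$. Since $3\gamma-1\ge1/2$,
\[
\sigma^2\le C\delta_{k_0}^2+\frac C{m_0}\sum_{k>k_0}2^{(1-3\gamma)k}2^{(k-k_0)/4}\le Cm^{-2\gamma}.
\]
Lemma~\ref{l:max} now proves (a), and $\sigma_m^2\le B^2\sigma^2$.

For (b), put $e=Y-f(U)$ and $v=E(e^2\mid O,q)$. By (C.2), the boundedness of the weights and the integrability of $v$, we have $\P_n\{(\hat w-w)^2v\}\to_p0$. Applying \eqref{e:vc} conditionally gives, uniformly in $\eta$,
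\[
\mathbb Z_n(\eta):=n^{1/2}(\hat R-R_f)(\eta)=n^{1/2}(\hat R^c-R_f)(\eta)+n^{1/2}\P_n(\Delta_a^\eta we)+o_p(1).
\]
The second term on the right is the empirical process of a VC class multiplied by a square-integrable function, so the class is Donsker. With (C.1) and (C.3), this shows that $\sup_\eta|\mathbb Z_n|=O_p(1)$. It also shows that $\mathbb Z_n(\eta_n)-\mathbb Z_n(\eta_{opt})\to_p0$ whenever $\eta_n\to_p\eta_{opt}$. The first fact and (C.1) give $\hat\eta\to_p\eta_{opt}$. By the definitions of the two maximizers,
\[
\mathbb Z_n(\eta_{opt})\le n^{1/2}\{\hat R(\hat\eta)-R_f(\eta_{opt})\}\le\mathbb Z_n(\hat\eta).
\]
It remains to find the limit of $\mathbb Z_n(\eta_{opt})$. Condition on all $(O_i,q_i)$. The strong law of large numbers verifies the conditions of the Lindeberg central limit theorem almost surely, so $n^{1/2}\P_n(\Delta_a^{\eta_{opt}}we)$ converges conditionally to $N(0,\sigma_m^2)$. The benchmark $\hat R^c$ is a function of the conditioning variables. The two limits are therefore independent, and their variances add. \qed

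\end{document}
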